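# Exact decay rates and spurious instability of stochastic Galerkin formulations for boundary controlled hyperbolic systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the decay rate of a stochastic Galerkin formulation converges to that of the underlying random, linear hyperbolic system. We consider Legendre chaos of total degree $K$ and speeds that are affine in at least two uniform random variables. For one arc with opposite Lipschitz speeds of nowhere vanishing variance, constant damping and dissipative reflections, we compute the rate for every $K\ge1$. Its limit is wrong precisely when a mode of the random field changes sign. For $n$ equations with a deterministic diagonal source and Baire generic continuous speeds, we compute the rate for every $K\ge n$. For sources that couple only distinct speeds, we find the worst rate in the limit of small noise. On three arcs, an arbitrarily small smooth random field can destabilize all large truncations while the realizations remain uniformly exponentially stable.

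## 1. Introduction

Two numbers govern the boundary stabilization of linear conservation laws by a feedback matrix $B\in\mathbb R^{n\times n}$:
$$
\rho_0(B):=\max_U\rho(UB)\ \le\ \rho_2(B):=\inf_D\|DBD^{-1}\|_2 .
$$
Here $\rho$ is the spectral radius, $U$ is diagonal unitary and $D$ is diagonal positive. By Silkowski's theorem, $\rho_0(B)<1$ characterizes exponential stability that is robust to changes of the speeds [2, Ch. 9, Th. 6.1]. The *dissipativity condition* $\rho_2(B)<1$ yields a quadratic Lyapunov function [3, 4]. The two numbers agree for $n\le5$ and may differ for $n\ge6$ [3, Prop. 3.7].

Random coefficients are often treated by a Galerkin projection onto polynomials in the random variables. Bambach, Gerster, Herty and Imran [1] carry out a Lyapunov analysis for the projected system. They obtain a guaranteed rate for each fixed truncation and compare truncations numerically. This raises a question: *what is the exact rate of the projected system, and does it approach the true rate as the truncation is refined?*

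Convergence on bounded time intervals [5] does not answer it. For ordinary differential equations, a projection can destroy stability [6], and Pulch and Augustin [7] give numerical examples and a remedy. There, however, sufficiently small noise is harmless, since the nominal Lyapunov function survives. For nonlinear conservation laws, noncommuting Galerkin matrices can destroy hyperbolicity; see the recent work [8]. Our Galerkin formulations are always hyperbolic, and noncommutativity changes their decay rate instead.

This paper proves three results for the total degree basis used in [1], with Legendre polynomials and affine speeds.

- On one arc with opposite Lipschitz speeds of nonvanishing variance, constant damping and dissipative reflections, the limiting rate belongs to a medium that takes the slowest realization *separately at each point* (Theorem 2).
- For a deterministic diagonal source and generic continuous speeds, a Lyapunov estimate is *exact* for all $K\ge n$ (Theorem 3). Without a source, the dissipativity condition is then necessary and sufficient.
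- If the nominal source couples only distinct speeds, the worst rate under small noise is determined by the nominal rate together with $\rho_2$ for the Galerkin formulations, and with $\rho_0$ for the realizations (Theorem 4).

To our knowledge these formulas are new. The proofs borrow adiabatic transport [9], high-frequency decoupling [10], the duality theory of $\rho_2$ [11, 12], control on Lie groups [13] and algebras of matrix sequences [14].

Section 2 introduces the formulation and Section 3 gives an upper bound. Sections 4–6 prove the three results. Section 7 contains examples.

## 2. Random hyperbolic boundary value problems

Let $\xi_1,\dots,\xi_M$, $M\ge2$, be independent and uniform on $[-1,1]$. On $[0,L]$ we consider
$$
\partial_tR+\Lambda(x;\xi)\partial_xR=-C(x;\xi)R,\qquad R^{\rm in}=BR^{\rm out},\tag{1}
$$
with $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. The coefficients are real, bounded and measurable. Each $\lambda_j$ has a fixed sign, and $a_j:=|\lambda_j|$ is bounded away from zero. If $\lambda_j>0$, the superscripts "in" and "out" denote the values of the $j$-th component at $0$ and $L$. Otherwise the endpoints are exchanged. A network of $2\times2$ systems has $n/2$ arcs.

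The speeds are **affine** if they have the Karhunen–Loève form
$$
a_j(x;\xi)=\bar a_j(x)+\sum_{k=1}^M\psi_{jk}(x)\xi_k .
$$
The **mean square growth bound** $\gamma$ is the infimum of all $\sigma$ for which an estimate $\mathbb E\|R(t)\|_{L^2}^2\le c\,e^{2\sigma t}\,\mathbb E\|R(0)\|_{L^2}^2$ holds.

### 2.1 Stochastic Galerkin formulation

Let $\mathcal S_K\subset L^2(\mathbb P)$ be the complex polynomials of total degree at most $K$. We write $\hat f$ for multiplication by $f$ followed by orthogonal projection onto $\mathcal S_K$. For real $f$, this matrix is Hermitian with spectrum in $[\inf f,\sup f]$. The **stochastic Galerkin formulation** is
$$
\partial_tu=\mathcal Au:=-\hat\Lambda\partial_xu-\hat Cu,\qquad u^{\rm in}=Bu^{\rm out},\qquad u(t,x)\in\mathcal S_K^n,\tag{2}
$$
where $B$ acts as $B\otimes I$. The domain of $\mathcal A$ consists of the $H^1$-functions satisfying the boundary condition.

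Let $\Phi(x;s)$ solve $\Phi'=-\hat\Lambda^{-1}(s+\hat C)\Phi$ with $\Phi(0;s)=I$, and put
$$
\Delta(s)p:=(\Phi p)^{\rm in}-B(\Phi p)^{\rm out}.
$$
By variation of constants, the spectrum of $\mathcal A$ consists of the zeros of $\det\Delta$, and these are eigenvalues. Where $p\mapsto(\Phi p)^{\rm in}$ is invertible, we define the **transfer matrix** $T(s):(\Phi p)^{\rm in}\mapsto(\Phi p)^{\rm out}$. There the eigenvalues are the zeros of $\det(I-BT(s))$.

For positive Lipschitz weights $w_j$, the function $\mathcal L:=\sum_j\int_0^Lw_j\langle\hat a_j^{-1}u_j,u_j\rangle\,dx$ satisfies
$$
\mathcal L'=\sum_j\Big(w_j^{\rm in}|u_j^{\rm in}|^2-w_j^{\rm out}|u_j^{\rm out}|^2+\int_0^L\operatorname{sgn}(\lambda_j)w_j'|u_j|^2-2w_j\operatorname{Re}\langle\hat a_j^{-1}(\hat Cu)_j,u_j\rangle\,dx\Big).\tag{3}
$$
Take $w_j^{\rm in}=1$ and $w_j^{\rm out}=1+\|B\|^2$. The Lumer–Phillips theorem then gives a semigroup with
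$$
\|e^{t\mathcal A}\|\le c_0e^{bt},\tag{4}
$$
where $c_0,b$ depend only on $B$, $L$ and the bounds on $a_j^{\pm1}$ and $C$. We denote its growth bound by $\gamma_K$, so the decay rate is $-\gamma_K$.

### 2.2 Galerkin matrices

The orthonormal Legendre polynomials satisfy $\xi\phi_l=\alpha_{l+1}\phi_{l+1}+\alpha_l\phi_{l-1}$, with $\alpha_0=0$ and $\alpha_l=l/\sqrt{4l^2-1}\to\frac12$.

**Lemma 1.** *Let $q$ be real, affine and nonconstant, and let $K\ge1$. The smallest and largest eigenvalues of $\hat q$ are simple, and their eigenvectors have nonzero mean. As $K\to\infty$, these eigenvalues converge monotonically to $\min q$ and $\max q$.*

*Proof.* After a shift and sign changes, it suffices to treat the largest eigenvalue for $q=\sum_{k\le m}b_k\xi_k$ with $b_k>0$. The matrix splits into blocks according to the degrees in $\xi_{m+1},\dots,\xi_M$. The block where these degrees vanish is nonnegative and irreducible. All other blocks are proper principal submatrices of it. The Perron–Frobenius theorem shows that the largest eigenvalue is simple, with an eigenvector that is positive on this block. Convergence follows from the Rayleigh quotient and the density of polynomials. ∎

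On polynomials in $\xi_1,\xi_2$, the commutator $Z_K:=[\hat\xi_1,\hat\xi_2]$ vanishes below degree $K$. For $f_l:=\phi_l(\xi_1)\phi_{K-l}(\xi_2)$, the recurrence gives
$$
Z_Kf_l=\alpha_{l+1}\alpha_{K-l}f_{l+1}-\alpha_l\alpha_{K-l+1}f_{l-1}.\tag{5}
$$

**Remark 1.** For the full tensor basis, the matrices $\hat\xi_k$ commute. If all coefficients are affine, the Galerkin formulation is then the orthogonal sum of the realizations at the Gauss nodes; compare [15]. It cannot be less stable than the worst realization.

## 3. Lyapunov stability analysis

Let the speeds be affine and continuous, let $C=\operatorname{diag}(c_j(x))$ be deterministic and continuous, and let $\rho_2(B)>0$. For $\sigma\in\mathbb R$ define the **gains**
$$
g_j(\sigma):=\exp\Big(-\int_0^Lm_j\,dx\Big),\qquad m_j(x):=\min_{\mu\in\operatorname{spec}\hat a_j(x)}\frac{\sigma+c_j(x)}{\mu},
$$
and put $G_K:=\operatorname{diag}(g_j)$. Every positive diagonal matrix $F$ satisfies
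$$
(\min_jF_{jj})\,\rho_2(A)\le\rho_2(FA)\le(\max_jF_{jj})\,\rho_2(A).\tag{6}
$$
For $t>0$, the ratio $g_j(\sigma+t)/g_j(\sigma)$ lies between $e^{-tL/\inf a_j}$ and $e^{-tL/\sup a_j}$. Hence the equation
$$
\rho_2\big(G_K(\Gamma_K)B\big)=1\tag{7}
$$
has a unique solution $\Gamma_K$, which depends continuously on the speeds in the uniform norm. Define $\Gamma_\infty$ in the same way with $m_j=\min_\xi(\sigma+c_j)/a_j(x;\xi)$. Lemma 1, dominated convergence and (6) give $\Gamma_K\uparrow\Gamma_\infty$.

The following bound uses weights of the kind employed in [4, Ch. 5] and [1].

**Theorem 1.** *Under these assumptions, $\gamma_K\le\Gamma_K$.*

*Proof.* Let $\sigma>\Gamma_K$ and choose $D$ with $\|DG_K(\sigma)BD^{-1}\|\le1$. Define the weights by $\operatorname{sgn}(\lambda_j)w_j'=2m_jw_j$ and $w_j^{\rm out}=D_{jj}^2$. Then $w_j^{\rm in}=D_{jj}^2g_j^2$, so the boundary terms in (3) have a nonpositive sum. Since $m_jI\le(\sigma+c_j)\hat a_j^{-1}$, we obtain $\mathcal L'\le2\sigma\mathcal L$. ∎

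In $\Gamma_\infty$, the worst $\xi$ is chosen anew at every $x$, which a single realization generally cannot do. We now show that the Galerkin formulation can.

## 4. Exact rate on one arc

Let $n=2$ and
$$
\lambda_1=-\lambda_2=a=\bar a(x)+\sum_k\psi_k(x)\xi_k>0,\qquad B=\begin{pmatrix}0&\kappa_0\\ \kappa_1&0\end{pmatrix},\qquad\kappa:=|\kappa_0\kappa_1|>0 .
$$
This is the feedback that [1] applies to a viscoplastic material. Assume that $\bar a$ and $\psi=(\psi_k)$ are Lipschitz and that $\psi(x)\ne0$ on $[0,L]$. By Lemma 1, the smallest eigenvalue $\mu_K(x)$ of $\hat a(x)$ has a real, Lipschitz unit eigenvector $v(x)$ with $\mathbb Ev>0$. We introduce the **travel times**
$$
\tau(\xi):=\int_0^L\frac{dx}{a(x;\xi)},\qquad\tau_K:=\int_0^L\frac{dx}{\mu_K(x)},\qquad\tau_\infty:=\int_0^L\frac{dx}{\min_\xi a(x;\xi)} .
$$

**Theorem 2.** *Under these assumptions, let $K\ge1$.*

*(a) For any bounded, possibly random source $C$,*
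$$
\gamma_K\ge\sigma_K:=\frac1{2\tau_K}\Big(\log\kappa-\int_0^L\frac{\mathbb E[v^2\operatorname{tr}C]}{\mu_K}\,dx\Big).
$$
*More precisely, for each $\sigma<\sigma_K$ some deterministic initial value gives a solution of (2) that is not $O(e^{\sigma t})$.*

*(b) If $C=cI$ with a constant $c\in\mathbb R$, and $\kappa<1$, then*
$$
\gamma_K=-c+\frac{\log\kappa}{2\tau_K}\ \uparrow\ -c+\frac{\log\kappa}{2\tau_\infty},\qquad\text{whereas}\qquad\gamma=-c+\frac{\log\kappa}{2\max_\xi\tau(\xi)} .
$$
*We have $\lim\gamma_K>\gamma$ if some $\psi_k$ takes both signs, and $\lim\gamma_K=\gamma$ otherwise.*

*Proof.* (a) We construct approximate eigenfunctions of the adjoint. It acts by $\mathcal A^*\chi=(\hat\Lambda\chi)'-\hat C^*\chi$ on $H^1$-functions with
$$
\chi_2(0)=\kappa_0\chi_1(0),\qquad\chi_1(L)=\kappa_1\chi_2(L).\tag{8}
$$
Put $V_+=(v,0)$, $V_-=(0,v)$, $c_\pm=\langle\hat CV_\pm,V_\pm\rangle$ and $\theta(x)=\int_0^x\mu_K^{-1}$. With $\mathcal Nf:=(\hat\Lambda f)'-(\sigma_K+\hat C^*)f$ and $s=\sigma_K+\mathrm i\omega$, the differential expression $\mathcal A^*$ satisfies
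$$
(\mathcal A^*-\bar s)(e^{\mp\mathrm i\omega\theta}f)=e^{\mp\mathrm i\omega\theta}\big(\mathrm i\omega(I\mp\hat\Lambda/\mu_K)f+\mathcal Nf\big).
$$
The Hermitian matrix $I\mp\hat\Lambda/\mu_K$ has kernel $\mathbb CV_\pm$. Let $f_\pm=\beta_\pm V_\pm/\mu_K$, where
$$
\beta_+=\exp\int_0^x\frac{\sigma_K+c_+}{\mu_K},\qquad\beta_-=\kappa_0\exp\Big(-\int_0^x\frac{\sigma_K+c_-}{\mu_K}\Big).
$$
Since $\langle v',v\rangle=0$, we have $\langle\mathcal Nf_\pm,V_\pm\rangle=0$ almost everywhere. Given $\eta>0$, there are therefore $r_\pm\in C_c^\infty(0,L)$ with
$$
\|\mathcal Nf_\pm+\mathrm i(I\mp\hat\Lambda/\mu_K)r_\pm\|_{L^2}<\eta .
$$
Set $\chi=\sum_\pm e^{\mp\mathrm i\omega\theta}(f_\pm+r_\pm/\omega)$. By the definition of $\sigma_K$, condition (8) holds whenever $\kappa_0\kappa_1e^{2\mathrm i\omega\tau_K}=\kappa$. As $\omega\to\infty$ through these values,
$$
\|(\mathcal A^*-\bar s)\chi\|\le2\eta+o(1),\qquad\|\mathbb E\chi\|^2\to\|\mathbb Ef_+\|^2+\|\mathbb Ef_-\|^2>0 .
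$$

Suppose all deterministic initial values give solutions of order $e^{\sigma t}$, with $\sigma<\sigma_K$. Take $f=\mathbb E\chi$ and $u=\int_0^\infty e^{-st}e^{t\mathcal A}f\,dt$. Then $(s-\mathcal A)u=f$. Uniform boundedness gives $\|u\|\le c_1\|f\|$, with $c_1$ independent of $\omega$ and $\eta$. Thus
$$
\|f\|^2=\langle f,\chi\rangle=\langle u,(\bar s-\mathcal A^*)\chi\rangle\le c_1\|f\|\,(2\eta+o(1)),
$$
which is false for small $\eta$.

(b) Now $\sigma_K+c=\log\kappa/(2\tau_K)<0$, so $g_1(\sigma_K)=g_2(\sigma_K)=\kappa^{-1/2}$. Since $\rho_2(B)=\kappa^{1/2}$, we get $\Gamma_K=\sigma_K$. Theorem 1 and (a) give $\gamma_K=\sigma_K$, and Lemma 1 gives $\tau_K\uparrow\tau_\infty$.

Following characteristics, each realization satisfies $R(t+2\tau(\xi))=\kappa_0\kappa_1e^{-2c\tau(\xi)}R(t)$. This gives $\gamma$. Finally, $\tau(\xi)\le\tau_\infty$, with equality exactly when $\psi_k(x)\xi_k=-|\psi_k(x)|$ for all $x$ and $k$. Such a $\xi$ exists if and only if no $\psi_k$ takes both signs. ∎

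**Remark 2.** The formula for $\gamma_K$ in (b) also holds for Gaussian variables and Hermite polynomials, by the same proof, as long as $\hat a(x)>0$. Rotation invariance then gives $\mu_K=\bar a-\zeta_K|\psi|$, where $\zeta_K$ is the largest zero of the Hermite polynomial of degree $K+1$. The rate depends only on the pointwise mean and variance, and not on the spatial correlation.

## 5. Generic rate on networks

The first lemma is a real version of the known fact that $\rho_2$ is attained when scalar phases are replaced by matrices [11, 12]. We include a proof.

**Lemma 2.** *If $A\in\mathbb R^{n\times n}$ and $\rho_2(A)=1$, there are $O_j\in SO(n+1)$ and $z_j\in\mathbb R^{n+1}$, not all zero, with $z_j=O_j\sum_lA_{jl}z_l$.*

*Proof.* The claim is that $\det(I-\operatorname{diag}(O_j)(A\otimes I))=0$ for suitable $O_j$. In the Frobenius normal form of $A$, this determinant factorizes, and $\rho_2(A)$ is the maximum over the diagonal blocks. So we may assume that $A$ is irreducible. A bound on $\|DAD^{-1}\|$ then bounds all ratios $D_{jj}/D_{ll}$. Hence the infimum is attained, and after scaling we have $\|A\|=1$.

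Consider the vectors $((Ay)_j^2-y_j^2)_j\in\mathbb R^n$ for unit vectors $y\in\ker(I-A^{\sf T}A)$. Their convex hull contains $0$. Otherwise, separation gives a diagonal matrix $d$ such that $A^{\sf T}dA-d$ is negative definite on this kernel. Then $A^{\sf T}(I+td)A<I+td$ for small $t>0$, which contradicts $\rho_2(A)=1$.

Carathéodory's theorem represents $0$ by $n+1$ vectors $y^{(\nu)}$ with weights $t_\nu$. Put $z_j=(\sqrt{t_\nu}\,y_j^{(\nu)})_\nu$. Then $|\sum_lA_{jl}z_l|=|z_j|$ for every $j$, so the rotations exist. ∎

For a subspace $W\subset\mathcal S_K$, we extend unitary maps of $W$ by the identity, and their Lie algebra $\mathfrak u(W)$ by zero.

**Lemma 3.** *For $K\ge1$ there is a subspace $W\subset\mathcal S_K$ with $\dim W\ge K+1$ that contains all extreme eigenvectors from Lemma 1 and has the following property. For any nonempty open set $\mathcal U$ of positive affine functions, each unitary map of $W$ is a limit of finite products of matrices $\exp(-\mathrm it\hat q^{-1})$ with $t\in\mathbb R$ and $q\in\mathcal U$.*

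*Proof.* The closure of these products is a Lie group. Its Lie algebra contains $\mathrm i\hat q^{-1}$ for $q\in\mathcal U$, and by analyticity for all positive affine $q$. Expanding $(I+t\hat q)^{-1}$ shows that it contains the real Lie algebra $\mathfrak g_0$ generated by all $\mathrm i\hat q^{\,m}$, with $q$ real affine and $m\ge0$.

For $b\in\mathbb R^M\setminus\{0\}$, let $v(b)$ be the top unit eigenvector of $\widehat{b\cdot\xi}$ with positive mean. By simplicity, $\mathrm iv(b)v(b)^*\in\mathfrak g_0$. Write $v_1=v(1,0,\dots,0)$, and choose $W\ni v_1$ maximal with $\mathfrak u(W)\subset\mathfrak g_0$.

Every unit vector $y$ with $\mathrm iyy^*\in\mathfrak g_0$ lies in $W$ or in $W^\perp$. Indeed, suppose $y=w+w'$ with nonzero $w\in W$ and $w'\in W^\perp$. The bracket with $\mathrm iP_W$, where $P_W$ projects onto $W$, gives $ww'^*-w'w^*\in\mathfrak g_0$. Together with its brackets with $\mathfrak u(W)$, this element spans all $pw'^*-w'p^*$ with $p\in W$. Subtraction from $\mathrm iyy^*$ gives $\mathrm iw'w'^*\in\mathfrak g_0$. Thus $\mathfrak u(W+\mathbb Cy)\subset\mathfrak g_0$, which contradicts maximality.

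A continuous path of such vectors therefore cannot leave $W$. Since $M\ge2$, all $v(b)$ lie in $W$. The paths $e^{\mathrm it\hat q}w$ show that $W$ is invariant under every $\hat q$. By (5), the vector $Z_K^mv_1\in W$ has degree exactly $m$ in $\xi_2$ for $0\le m\le K$. Hence $\dim W\ge K+1$. ∎

Let $\mathcal X$ be the set of all tuples $(a_1,\dots,a_n)$ of positive, continuous affine speeds, with the uniform norm. It is an open subset of a Banach space.

**Theorem 3.** *Fix the signs of the speeds, a continuous deterministic diagonal source, and $B$ with $\rho_2(B)>0$. There is a dense $G_\delta$ subset of $\mathcal X$ on which*
$$
\gamma_K=\Gamma_K\quad\text{for all }K\ge n,\qquad\text{and hence}\qquad\gamma_K\to\Gamma_\infty .
$$

*Proof.* Fix $K\ge n$ and $\delta>0$. Consider the speeds for which $\mathcal A$ has an eigenvalue with real part greater than $\Gamma_K-\delta$. This set is open by Hurwitz's theorem. By Theorem 1 and Baire's theorem, it suffices to prove that it is dense. Since the source is diagonal, $T=\operatorname{diag}(T_j)$ is entire.

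*Step 1: step functions.* Approximate a given $a_j$ by a step function with nonconstant affine values $q_{j\nu}$ on cells $I_{j\nu}$, $\nu=1,\dots,N$, numbered in the direction of travel. The transfer matrix of one cell is
$$
H_{j\nu}(s)=\exp\Big(-\hat q_{j\nu}^{-1}\int_{I_{j\nu}}(s+c_j)\,dx\Big).
$$
For real $s$, its norm is an eigenvalue with an eigenvector $v_{j\nu}\in W$. Under refinement, $\tilde g_j(s):=\prod_\nu\|H_{j\nu}(s)\|$ tends to $g_j(s)$. By (6) and the intermediate value theorem, a fine approximation satisfies $\rho_2(\operatorname{diag}(\tilde g_j(\sigma))B)=1$ for some $\sigma$ within $\delta/4$ of $\Gamma_K$.

*Step 2: a model with a zero at $\sigma$.* Apply Lemma 2 and embed $\mathbb R^{n+1}$ isometrically in $W$. We obtain $0\neq z\in W^n$ with $\tilde g_j(\sigma)|(Bz)_j|=|z_j|$. Choose unitary maps $Y_{j0},\dots,Y_{jN}$ of $W$ that carry the direction of $(Bz)_j$ successively to those of $v_{j1},\dots,v_{jN},z_j$. If $z_j=0$, take identities. Then
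$$
T_j^\circ(s):=Y_{jN}H_{jN}(s)\cdots Y_{j1}H_{j1}(s)Y_{j0}
$$
satisfies $T^\circ(\sigma)Bz=z$. The entire function $\det(I-BT^\circ(s))$ thus vanishes at $\sigma$. It tends to $1$ as $s\to+\infty$, so this zero is isolated.

*Step 3: realization of the model.* By Lemma 3, approximate each $Y_{j\nu}$ by a product of factors $\exp(-\mathrm it\hat q^{-1})$, with $q$ close to the value on an adjacent cell. For each factor, in order, cut a layer of width $\ell$ from the corresponding end of that cell. Assign to this layer the speed
$$
\frac{q}{1+t/(\omega\ell)} .
$$
For bounded $s$ and large $\omega$, the transfer matrix of the layer at $s+\mathrm i\omega$ is
$$
e^{-\mathrm i\omega\ell\hat q^{-1}}e^{-\mathrm it\hat q^{-1}}+O(\ell).
$$
A shortened cell of length $\ell'$ contributes $e^{-\mathrm i\omega\ell'\hat q_{j\nu}^{-1}}H_{j\nu}(s)+O(\ell)$.

Fix $\ell$ small. Dirichlet's approximation theorem gives arbitrarily large $\omega$ for which the finitely many unitary factors containing $\omega$ are all close to $I$. Thus $T(s+\mathrm i\omega)$ is as close to $T^\circ(s)$ as we wish, uniformly near $\sigma$. Rouché's theorem yields an eigenvalue within $\delta/4$ of $\sigma+\mathrm i\omega$.

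*Step 4: continuous speeds.* With $\omega$ fixed, interpolate linearly across the jumps on very short intervals. The coefficients change little in $L^1$, so the eigenvalue moves by less than $\delta/4$. The resulting speeds are uniformly as close to the given ones as we wish. In particular, we may assume that $\Gamma_K$ changes by less than $\delta/4$. ∎

**Corollary 1.** *Let $C=0$. For the generic speeds of Theorem 3 and each $K\ge n$, the Galerkin formulation is exponentially stable if and only if $\rho_2(B)<1$.*

*Proof.* Since $G_K(0)=I$, the number $\Gamma_K$ has the sign of $\rho_2(B)-1$. ∎

## 6. Small uncertainties

The generic speeds of Theorem 3 need not be Lipschitz. We now show that $\rho_2$ also governs smooth perturbations, and we allow coupling through the source.

Fix a deterministic **nominal system** with continuous coefficients $\bar\Lambda,\bar C$ and growth bound $\gamma_*$. Assume that
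$$
\text{for } j\ne l,\text{ either }\bar C_{jl}\equiv0\text{ or }\bar\lambda_j(x)\ne\bar\lambda_l(x)\text{ for all }x.\tag{9}
$$
This holds on every network of $2\times2$ systems with one positive and one negative speed per arc. For $p\in\{0,2\}$ define
$$
G_*(s):=\operatorname{diag}\Big(\exp\Big(-\int_0^L\frac{s+\bar C_{jj}}{|\bar\lambda_j|}\,dx\Big)\Big),\qquad s_p:=\sup\{\sigma\in\mathbb R:\rho_p(G_*(\sigma)B)\ge1\}.
$$
Then $-\infty\le s_0\le s_2<\infty$. If $s_p$ is finite, continuity gives $\rho_p(G_*(s_p)B)=1$.

A **perturbation of size $\varepsilon$** is a system (1), not necessarily affine, with $\|\Lambda-\bar\Lambda\|\le\varepsilon$ and $\|C-\bar C\|\le\varepsilon$ everywhere. Its projection onto any finite-dimensional subspace of $L^2(\mathbb P)$ obeys the same bounds. A realization is treated as the case of scalar blocks.

### 6.1 High frequencies

Write $s=\sigma+\mathrm i\omega$ with $\sigma$ in a compact interval. Let $U_j$ be the unitary solution of $U_j'=-\mathrm i\omega\hat\lambda_j^{-1}U_j$ with $U_j(0)=I$. Put $V_j=U_j(L)$ if $\lambda_j>0$, and $V_j=U_j(L)^*$ otherwise.

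**Lemma 4.** *For small $\varepsilon$, the matrices $\Phi^{\pm1}$ are bounded. As $\varepsilon\to0$ and $|\omega|\to\infty$, the map $p\mapsto(\Phi p)^{\rm in}$ has a bounded inverse and*
$$
T(s)=G_*(\sigma)\operatorname{diag}(V_j)+o(1).
$$
*All estimates are uniform in $\sigma$, the perturbation and the Galerkin space.*

*Proof.* The matrix $\Psi=\operatorname{diag}(U_j)^*\Phi$ solves $\Psi'=-(F+N+O(\varepsilon))\Psi$, where
$$
F=\operatorname{diag}\Big(\frac{\sigma+\bar C_{jj}}{\bar\lambda_j}\Big),\qquad N_{jj}=0,\qquad N_{jl}=\frac{\bar C_{jl}}{\bar\lambda_j}U_j^*U_l\quad(j\neq l).
$$
Gronwall's inequality bounds $\Phi^{\pm1}$. From $(U_j^*U_l)'=\mathrm i\omega U_j^*(\hat\lambda_j^{-1}-\hat\lambda_l^{-1})U_l$ we obtain, whenever $\bar C_{jl}\not\equiv0$,
$$
N_{jl}=\frac{\bar C_{jl}\bar\lambda_l}{\bar\lambda_l-\bar\lambda_j}\cdot\frac{(U_j^*U_l)'}{\mathrm i\omega}+O(\varepsilon).
$$
The first factor is continuous by (9), and the second is bounded. Approximate the first uniformly by a $C^1$-function and integrate by parts. This shows that $Y(x):=\int_0^xN=o(1)$.

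Consequently $((I+Y)\Psi)'=-F(I+Y)\Psi+o(1)$, and Gronwall's inequality gives $\Psi(L)=\exp(-\int_0^LF)+o(1)$. Thus $\Phi(L;s)$ is asymptotically block diagonal. Solving for the outgoing values proves the claim. ∎

### 6.2 Rotation of the highest modes

The products in Lemma 3 depend on $K$. The next lemma provides one product that works for all large $K$.

**Lemma 5.** *Let $M=2$ and $r\ge2$. There are $d\ge1$ and, for all large $K$, unitary identifications $\mathcal S_K=(\mathbb C^d\otimes\mathbb C^r)\oplus\mathcal S_K'$ with the following property. For $O\in SO(r)$ and $\eta>0$, there are real linear forms $q_1,\dots,q_N$ in $\xi$ such that*
$$
\limsup_{K\to\infty}\big\|e^{\mathrm i\hat q_N}\cdots e^{\mathrm i\hat q_1}-\big((I_d\otimes O)\oplus I\big)\big\|<\eta .
$$

*Proof.* We work in the $C^*$-algebra of bounded sequences of operators on $\mathcal S_K$, modulo sequences tending to zero in norm. Let $\mathcal G$ be the closed group generated by the sequences $e^{\mathrm i\hat q}$. By the Trotter and commutator product formulas,
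$$
\mathfrak g:=\{Y=-Y^*:\ e^{tY}\in\mathcal G\text{ for all }t\in\mathbb R\}
$$
is a closed real Lie algebra. It contains $\mathrm i\hat\xi_1$, $\mathrm i\hat\xi_2$ and $Z_K$.

*Step 1: limit operators.* Embed $\mathcal S_K$ in $\ell^2(\mathbb N_0)\otimes\ell^2(\mathbb N_0)$ by
$$
\phi_l(\xi_1)\phi_{K-l-m}(\xi_2)\mapsto e_l\otimes e_m .
$$
Write $E_{lm}=e_le_m^*$. By the recurrence and (5), we have $\hat\xi_2\to I\otimes J$ and $Z_K\to Z\otimes E_{00}$ strongly, together with the adjoints, where
$$
J=\tfrac12\sum_m(E_{m,m+1}+E_{m+1,m}),\qquad Ze_l=\tfrac12(\alpha_{l+1}e_{l+1}-\alpha_le_{l-1}).
$$
Let $\mathfrak k$ be the set of compact operators that are norm limits of sequences in $\mathfrak g$. It is a closed Lie algebra. Multiplication by a compact operator turns the above convergence into norm convergence. Hence $\mathfrak k$ is also invariant under brackets with $\mathrm iI\otimes J$.

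*Step 2: a nonzero element of $\mathfrak k$.* Put $X=\hat\xi_1$. Since $X$ lowers the degree of each $f_l$, we have $Z_KXZ_K=0$. Brackets with $Z_K$ therefore show that $\mathfrak g$ contains $\mathrm i(Z_KX-XZ_K)$ and $\mathrm i(Z_K^3X-XZ_K^3)$. The bracket of these two elements is
$$
Z_KX^2Z_K^3-Z_K^3X^2Z_K .
$$
The compression of $X^2$ to $\operatorname{span}(f_l)$ is $\operatorname{diag}(\alpha_l^2)$, and its constant part $\frac14I$ cancels in this expression. The operator $D=\operatorname{diag}(\alpha_l^2-\frac14)$ is compact. Hence
$$
Q\otimes E_{00}\in\mathfrak k\qquad\text{for}\qquad Q:=ZDZ^3-Z^3DZ .
$$
The operator $Q$ is compact and skew-adjoint. It is nonzero, because
$$
\langle Qe_0,e_4\rangle=\tfrac1{16}\alpha_1\alpha_2\alpha_3\alpha_4(\alpha_3^2-\alpha_1^2)\ne0 .
$$

*Step 3: rotations.* Bracketing $\mathrm iI\otimes J$ with $Q\otimes E_{00}$ exactly $2k$ times gives $\frac{\mathrm i}2Q^{2k}\otimes(E_{01}+E_{10})\in\mathfrak k$ for $k\ge1$. The powers of $-Q^2/\|Q\|^2$ converge in norm to an orthogonal projection $P$ of finite rank $d\ge1$. Thus $\mathrm iP\otimes(E_{01}+E_{10})\in\mathfrak k$.

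Put $e_m'=(-\mathrm i)^me_m$ and $A_{lm}=e_l'e_m'^*-e_m'e_l'^*$. Then $P\otimes A_{01}\in\mathfrak k$ and $2\mathrm iJ=\sum_mA_{m,m+1}$. Let $\mathfrak{so}(k)$ be the real span of the $A_{lm}$ with $l,m<k$. For $k\ge2$,
$$
[A_{0,k-1},2\mathrm iJ]\in A_{0k}+\mathfrak{so}(k),
$$
and $A_{0k}$ together with $\mathfrak{so}(k)$ generates $\mathfrak{so}(k+1)$. By induction, $P\otimes\mathfrak{so}(r)\subset\mathfrak k$.

Finally, consider the finite-dimensional space $\operatorname{ran}P\otimes\operatorname{span}(e_0',\dots,e_{r-1}')$. Its orthogonal projection into $\mathcal S_K$ converges in norm to the inclusion map. For large $K$, the polar part of this projection is an isometry with the same limit. This isometry defines the identification, and exponentiation proves the claim. ∎

### 6.3 The sharp threshold

**Theorem 4.** *Let the nominal system be continuous and satisfy (9).*

*(a) If $\sigma>\max(\gamma_*,s_2)$, there are $\varepsilon,c>0$ such that $\|e^{t\mathcal A}\|\le c\,e^{\sigma t}$ for every perturbation of size $\varepsilon$ and every finite-dimensional Galerkin space.*

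*(b) If $\sigma<\max(\gamma_*,s_2)$, there are fields $h_j=\psi_{j1}(x)\xi_1+\psi_{j2}(x)\xi_2$ with smooth coefficients, and numbers $\varepsilon_0>0$ and $K_0$, such that the system with $\lambda_j=\bar\lambda_j(1+\varepsilon h_j)$ and $C=\bar C$ satisfies*
$$
\gamma_K>\sigma\qquad\text{for all }0<\varepsilon<\varepsilon_0\text{ and all }K\ge K_0 .
$$

*(c) For the realizations, the estimate in (a) holds as soon as $\sigma>\max(\gamma_*,s_0)$. It fails if $\sigma<\max(\gamma_*,s_0)$.*

Part (c) is a version of Silkowski's criterion and is included for comparison.

*Proof.* (a) We use the Gearhart–Prüss theorem [16]: a strongly continuous semigroup on a Hilbert space whose resolvent exists and is bounded on $\operatorname{Re}s\ge\sigma$ is $O(e^{\sigma t})$. As in [17], we estimate the resolvent through $\Delta$.

Take $b\ge\sigma$ in (4). It suffices to treat the strip $\sigma\le\operatorname{Re}s\le b+1$. There, Lemma 4 and variation of constants give
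$$
\|(s-\mathcal A)^{-1}\|\le c_1\big(1+\|\Delta(s)^{-1}\|\big).
$$
Choose $D$ with $\|DG_*(\sigma)BD^{-1}\|<1$. This norm does not increase if $G_*(\sigma)$ is replaced by $G=G_*(\operatorname{Re}s)$. The unitary matrix $V=\operatorname{diag}(V_j)$ commutes with $D$ and $G$, so
$$
DG\,(BGV)\,(DG)^{-1}=(DGBD^{-1})V .
$$
Thus $(I-BGV)^{-1}$ is uniformly bounded. By Lemma 4, so is $\Delta(s)^{-1}$ for small $\varepsilon$ and $|\operatorname{Im}s|\ge\omega_0$, with $\omega_0$ fixed and large.

On the remaining compact rectangle, $\Delta(s)=\Delta_*(s)\otimes I+O(\varepsilon)$. The nominal matrix $\Delta_*(s)$ is invertible there, since $\sigma>\gamma_*$. After decreasing $\varepsilon$, all resolvents have a common bound on $\operatorname{Re}s\ge\sigma$.

By (4), the orthogonal sum of any sequence of these semigroups is strongly continuous. The Gearhart–Prüss theorem applies to that sum. So no sequence can have unbounded constants $c$.

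(b) If $\sigma<\gamma_*$, take $h_j=0$. Otherwise $\sigma<s_2$. The polynomials in $\xi_1,\xi_2$ form an invariant subspace, so we may assume $M=2$.

Apply Lemma 2 to $G_*(s_2)B$. Put $W_j=(I_d\otimes O_j)\oplus I$ as in Lemma 5, with $r=n+1$. The matrix function
$$
\mathcal M_K(z):=I-BG_*(z)\operatorname{diag}(W_j)
$$
is singular at $z=s_2$. It is an orthogonal sum of copies of two fixed entire matrix functions, whose determinants tend to $1$ as $z\to+\infty$. Hence there is a circle $|z-s_2|=\delta<s_2-\sigma$ on which $\|\mathcal M_K^{-1}\|\le c_2$, independently of $K$.

Let $\tilde V_j$ be the propagator of the coefficient $\mathrm i|\bar\lambda_j|^{-1}\hat h_j$ along the direction of travel. Suppose $h_j$ equals $q_\nu/\int_{I_\nu}|\bar\lambda_j|^{-1}$ on successive intervals $I_\nu$. Then $\tilde V_j=e^{\mathrm i\hat q_N}\cdots e^{\mathrm i\hat q_1}$. Smoothing $h_j$ in $L^1$ changes $\tilde V_j$ little, uniformly in $K$, because $\|\hat\xi_k\|\le1$. For any $\eta>0$, Lemma 5 therefore gives smooth $h_j$ and a number $K_0$ with
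$$
\|\tilde V_j-W_j\|<\eta\qquad\text{for all }K\ge K_0 .
$$

Let $t_j=\int_0^L|\bar\lambda_j|^{-1}dx$. The common almost periods of the functions $e^{\mathrm i\omega t_j}$ are relatively dense. We can thus choose $\omega_\varepsilon$ with $\varepsilon\omega_\varepsilon\to1$ and $e^{\mathrm i\omega_\varepsilon t_j}\to1$ for all $j$, as $\varepsilon\to0$. Since
$$
\hat a_j^{-1}=|\bar\lambda_j|^{-1}\big(I-\varepsilon\hat h_j+O(\varepsilon^2)\big),
$$
we have $V_j=e^{-\mathrm it_j\operatorname{Im}z}\tilde V_j+o(1)$ at $s=z+\mathrm i\omega_\varepsilon$. Lemma 4 gives
$$
T(z+\mathrm i\omega_\varepsilon)=G_*(z)\operatorname{diag}(\tilde V_j)+o(1),
$$
uniformly in $K$ and in $|z-s_2|\le\delta$.

Choose first $\eta$ and then $\varepsilon_0$ small. Then $I-BT(z+\mathrm i\omega_\varepsilon)$ is holomorphic on the disc and differs from $\mathcal M_K(z)$ by less than $1/c_2$. The linear homotopy between the two stays invertible on the circle, so their determinants have equally many zeros inside. Hence $\mathcal A$ has an eigenvalue with real part greater than $s_2-\delta>\sigma$.

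(c) For a realization, the $V_j$ are scalar phases. If $\sigma>s_0$, then $I-BGV$ is invertible throughout the strip, with a uniform bound by compactness. The rest of the proof of (a) is unchanged.

If $\sigma<\gamma_*$, the nominal system violates the estimate. If $\sigma<s_0$, choose phases $W_j=e^{\mathrm i\theta_j}$ that make $I-BG_*(s_0)\operatorname{diag}(W_j)$ singular. Then repeat the proof of (b) with the deterministic constants $h_j=\theta_j/t_j$. ∎

For $n\le5$ we have $s_0=s_2$ by [3, Prop. 3.7]. On one or two arcs, the two worst rates under small noise therefore agree.

## 7. Examples

### 7.1 Half the decay rate on one arc

In Theorem 2(b), take $L=1$ and
$$
a(x;\xi)=1+\tfrac12(\xi_1\cos2\pi x+\xi_2\sin2\pi x).
$$
Then $\tau(\xi)=(1-|\xi|^2/4)^{-1/2}$ has maximum $\sqrt2$, whereas
$$
\tau_\infty=\frac2\pi\int_{-\pi/4}^{\pi/4}\frac{d\theta}{1-\cos\theta/\sqrt2}=2\sqrt2 .
$$
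For $c=0$, the Galerkin decay rates converge to exactly half the true rate. For $\kappa=e^{-4\sqrt2}$ and $c=-\frac32$, we obtain
$$
\gamma=-\tfrac12\qquad\text{and}\qquad\gamma_K\uparrow+\tfrac12 .
$$
The random system is exponentially stable in mean square. Yet every large truncation has exponentially unbounded solutions with deterministic initial values.

### 7.2 Arbitrarily small noise on three arcs

Matrices with $\rho_0<\rho_2$ are known from [3]. The following one is easy to check. Let $p_1,\dots,p_6\in\mathbb R^3$ be unit vectors along the diagonals of a regular icosahedron. They satisfy $\sum_jp_jp_j^{\sf T}=2I$ and $\langle p_j,p_l\rangle^2=\frac15$ for $j\ne l$. Let $X$ have the rows $p_j^{\sf T}$, let $\Pi$ be the cyclic permutation matrix of order six, and put
$$
B_0:=\tfrac12\Pi XX^{\sf T}.
$$
Since $\frac12XX^{\sf T}$ is an orthogonal projection, $\|B_0\|=1$. Since $B_0X=\Pi X$, the matrices $DB_0X$ and $DX$ have equal Frobenius norms for every diagonal $D$. Hence $\rho_2(B_0)=1$.

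Suppose $\rho_0(B_0)=1$. Then $UB_0y=y$ for some diagonal unitary $U$ and some unit vector $y$. This forces $y=X\zeta$ with $\zeta\in\mathbb C^3$, and $|y_j|^2=\frac16$ for all $j$. The six matrices $p_jp_j^{\sf T}$ have an invertible Gram matrix, so they form a basis of the real symmetric matrices. It follows that $\operatorname{Re}(\zeta\zeta^*)=\frac16I$. This is impossible, since the left side has rank at most two.

Now take $L=1$, $\bar C=0$ and speeds $\pm1$ on each of three arcs. Let $B=\kappa B_0$ with $\kappa>1$ and $\kappa\rho_0(B_0)<1$. Then
$$
\gamma_*=\log\rho(B)\le s_0<0<s_2=\log\kappa .
$$
By Theorem 4, the realizations of every sufficiently small perturbation are uniformly exponentially stable. Nevertheless, one smooth random field, at every sufficiently small positive amplitude, makes all truncations $K\ge K_0$ unstable. By Remark 1, the full tensor basis remains stable for the same field.

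## 8. Summary

For total degree Legendre chaos, the limits $t\to\infty$ and $K\to\infty$ need not commute. We have computed the Galerkin decay rate on one arc with opposite speeds and constant damping, for generic continuous speeds with a deterministic diagonal source, and in the worst case under small noise. In the last two settings, the rate is governed by $\rho_2$, even where the random system needs only $\rho_0$.

Theorem 3 is generic in the uniform topology, and we make no such claim in the Lipschitz topology. Theorems 3 and 4 concern arbitrary initial values. We have proved that deterministic initial values attain the spurious rate only in the setting of Theorem 2.
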